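\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\rms}[1]{\lVert #1\rVert_{L^2}}
\newcommand{\inner}[2]{\langle #1,#2\rangle}
\DeclareMathOperator*{\argmin}{argmin}

\title{The Overhead of Deterministic Black-Box Catalyst Schemes\\ for Stochastic Convex and Minimax Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The stochastic catalyst scheme of Lan and Li has optimal sample complexity up to logarithmic factors, but it asks its inner solver for a special error condition. We study whether an ordinary accuracy guarantee would suffice. Consider $L$-smooth convex-strongly-concave problems in high dimension, with diameter $D$, noise level $\sigma$ and target accuracy $\epsilon$. Suppose that $N=\sigma^2D^2/\epsilon^2\ge1$ and that $Q=L\epsilon/\sigma^2$ is large. We prove that every deterministic scheme that sees the problem only through an unaccelerated solver with an accuracy guarantee needs $N\exp(\Omega(\sqrt{\log Q\log\log Q}))$ samples, already for convex minimization. When $N$ dominates the accelerated noise-free complexity, a nested scheme attains $N\exp(O(\sqrt{\log Q\log\log Q}))$. In that regime the overhead is therefore determined up to the constant in the exponent, and it exceeds every power of $\log Q$. The lower bound persists if the solver satisfies the condition of Lan and Li with one coefficient reduced by any fixed fraction.
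\end{abstract}

\section{Introduction}\label{sec:intro}

The subject of this paper is the problem
\begin{align}\label{eq:problem}
f^*=\min_{x\in X}\big\{f(x):=\max_{y\in Y}F(x,y)\big\}.
\end{align}
Here $X$ and $Y$ are compact convex subsets of Euclidean spaces, and $X\times Y$ has diameter at most $D$. The function $F$ has an $L$-Lipschitz gradient, is convex in $x$, and is $\mu_d$-strongly concave in $y$, where $0<\mu_d\le L$. Convex minimization is the case in which $Y$ is a point and $\mu_d=L$. Gradients are sampled with variance at most $\sigma^2$, and the goal is a point $x\in X$ with $\EE f(x)-f^*\le\epsilon$. Three quantities will be used throughout:
\begin{align}\label{eq:NQ}
N=\frac{\sigma^2D^2}{\epsilon^2},\qquad N_0=\frac{LD}{\sqrt{\mu_d\epsilon}},\qquad Q=\frac{L\epsilon}{\sigma^2}.
\end{align}
They are the statistical cost, the accelerated noise-free cost, and the ratio of the unaccelerated cost $LD^2/\epsilon$ to $N$. When $N\ge N_0$, the number $Q$ is the speedup that acceleration should deliver.

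A catalyst scheme \cite{LMH} accelerates a simple method by applying it to subproblems
\begin{align}\label{eq:sub}
\min_{x\in X}\big\{\phi(x):=f(x)+\tfrac{\beta}{2}\norm{x-\hat x}^2\big\}.
\end{align}
In \cite{LMH}, and in the minimax frameworks \cite{LJJ,WL}, the outer loop is deterministic and only needs \eqref{eq:sub} to be solved accurately. This is what makes the approach generic. With noise, Kulunchakov and Mairal \cite{KM} found that their accuracy-only analysis loses a factor $\sqrt{L/\mu}$ in the noise term for $\mu$-strongly convex problems. They removed the loss for solvers that also return a model of the objective. Lan and Li \cite{LL} obtained $O(N_0+N)$ samples for minimization and $\tilde O(N_0+N)$ for \eqref{eq:problem}. Their outer loop is deterministic too. For minimization, their solver returns two points with
\begin{align}\label{eq:LL}
\EE\big[\phi(\tilde x)-\phi(u)+\tfrac{\alpha}{2}\norm{u-x}^2\big]\le\tfrac{\varepsilon}{2}\norm{u-\hat x}^2+\delta\quad\text{for all }u\in X,
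\end{align}
where $\alpha=\beta+\varepsilon$. For minimax problems they design a new extragradient method that satisfies an analogous condition, because methods such as \cite{KLL} are only known to control the distance to the solution.

These works do not show that a condition like \eqref{eq:LL} is necessary. A cleverer outer loop might extract the same rate from accuracy alone. Randomness is known to help with this task. For Lipschitz objectives, Asi et al.\ \cite{Asi} use multilevel Monte Carlo to remove the bias of any accurate solver, at the cost of a squared logarithm. For gradients whose accuracy $b$ costs $b^{-\gamma}$ with $\gamma>2$, Paing and Jacot \cite{PJ} show that a randomized multilevel method costs the order of one accurate gradient, which is optimal. On the deterministic side, Van Dessel and Glineur \cite{VG} optimize the accuracy schedule of a given method. We study the best that any deterministic outer loop can do.

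First, we prove that for $N\ge1$ and large $Q$, every deterministic scheme built on an accuracy-only solver needs
\[
N\exp\big(\Omega(\sqrt{\log Q\log\log Q})\big)
\]
samples in high dimension (Theorem~\ref{thm:lower}). The scheme may choose its centers, regularization weights and budgets adaptively. If $N=N_0$, then $Q=D\sqrt{\mu_d/\epsilon}$, so no such scheme is optimal even up to powers of $\log(1/\epsilon)$.

Second, the hard solver satisfies \eqref{eq:LL} with $\varepsilon=0$, with $\alpha=(1-\tau)\beta$ for any fixed $\tau\in(0,1)$, and with $\delta$ of the usual order (Corollary~\ref{cor:slack}). The relation $\alpha=\beta+\varepsilon$ in \cite{LL} therefore cannot be relaxed by any constant factor, whichever deterministic outer loop is used.

Third, for $N\ge N_0$ and large $Q$, we give a deterministic scheme that matches the lower bound up to the constant in the exponent (Theorem~\ref{thm:upper}). A polynomial loss is thus avoidable in this regime.

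The lower bound concerns the black-box model of Section~\ref{sec:model}. It does not apply to methods that use the stochastic gradients directly. Its proof uses the resisting oracle of Nemirovski and Yudin \cite{NY} and smoothing by infimal convolution as in \cite{GN}. The new ingredients are a hierarchy of polyhedral functions and a recursion that multiplies hardness. The upper bound nests the accelerated proximal loop of Monteiro and Svaiter \cite{MS} inside the recursive regularization of Allen-Zhu \cite{AZ}.

Section~\ref{sec:model} defines the model, and Section~\ref{sec:ledger} constructs the hierarchy. Section~\ref{sec:lower} proves the lower bound, and Section~\ref{sec:upper} the upper bound.

\section{Black-Box Catalyst Schemes}\label{sec:model}

The following definition is modelled on the guarantees of unaccelerated stochastic methods.

\begin{definition}\label{def:solver}
A \emph{call} is a triple $(\hat x,\beta,T)$, where $\beta>0$ and $T$ is an integer with $T\ge L/\mu$ for $\mu=\min\{\beta,\mu_d\}$. It costs $T$ samples. An \emph{accurate solver} answers each call with a possibly random point $x\in X$ such that, conditionally on the past,
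\begin{align}\label{eq:accurate}
\EE\,\phi(x)-\min_X\phi\le\mu D^2e^{-\mu T/L}+\frac{\sigma^2}{\mu T}.
\end{align}
A \emph{black-box scheme} knows $X,L,\mu_d,D,\sigma$ and $\epsilon$. It makes calls adaptively, sees only the answers, and outputs a point of $X$. It is \emph{deterministic} if it uses no randomness of its own.
\end{definition}

A scheme must reach accuracy $\epsilon$ for every instance and every accurate solver. Its other computations are free. The solver in our lower bound will satisfy the much stronger inequality
\begin{align}\label{eq:strong}
\phi(x)-\phi(u)+\tfrac{\beta}{2}\norm{u-x}^2\le\frac{\sigma}{\sqrt T}\norm{u-x}\quad\text{for all }u\in X.
\end{align}
This gives $\phi(x)-\min_X\phi\le\sigma^2/(2\beta T)$ surely, with no initial-error term. Hence warm starts and high-probability guarantees do not evade the lower bound.

\section{A Hierarchy of Polyhedral Functions}\label{sec:ledger}

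The idea of the lower bound is as follows. A deterministic method cannot detect a gradient error that is orthogonal to all its queries. Only its few precise queries can therefore rule out a hidden direction of descent. To be useful, these queries must lie where many pieces of the objective tie, so that their slopes average to a short vector.

We cover such ties by slightly higher pieces with an extra slope. Ties among the covers are covered in turn, through $c$ layers. Each cover lasts only for a time proportional to the number of pieces it protects. This keeps the range of scales polynomial in the number of pieces even though $c$ grows.

Let $c$ be an integer larger than a sufficiently large absolute constant, and set
\begin{gather*}
H=8c^3,\quad B=2^{7H/8},\quad W=2^{H/4},\quad m=(cH)^2,\quad n=\lfloor 2^H/m\rfloor,\quad s=16\sqrt n/c,\\
\theta=\tfrac13(H+1)^{-c},\quad \kappa=mc^2,\quad \eta_c=2s,\quad \eta_d=32(H+1)\kappa\,\eta_{d+1}/\theta\quad(1\le d<c).
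\end{gather*}
As $c\to\infty$, the numbers $m,\kappa,1/\theta$ and $\eta_1/s$ are all $2^{o(H)}$. Also $s\le2^{H/2}$ and $\eta_d\ge s+3$.

\subsection{Construction}

We build convex, piecewise affine, coordinatewise nondecreasing functions of $u\in\mathbb R^n$. Each coordinate starts \emph{unborn}, may become \emph{live}, and may later be \emph{retired}.

A \emph{ledger} of depth $d\in\{1,\dots,c\}$ is a growing list of such functions $E_1,E_2,\dots$, called \emph{entries}, at positions in $\{1,\dots,2^H\}$. Each entry has a distinguished coordinate, its \emph{head}. Define
\[
\Delta(i)=\eta_d\Big(i+\sum_{l=1}^H2^l\Big\lfloor\frac{i-1}{2^l}\Big\rfloor\Big),\qquad O_i=E_i-\Delta(i),\qquad M_i=\max_{i'\le i}E_{i'}-\Delta(i).
\]
The discount $\Delta$ satisfies
\begin{align}\label{eq:discount}
1\le\Delta(i)\le(H+1)\eta_d\,i,\qquad \Delta(i+1)-\Delta(i)\ge2^l\eta_d\ \text{ whenever }2^l\text{ divides }i\ \ (l\ge0).
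\end{align}

A \emph{node} is a dyadic interval $J$ of positions with $|J|\ge B$. It is a \emph{block} if $|J|=B$. Otherwise it has a left half $J'$ and a right half $J''$. If $d<c$, every node $J$ carries a \emph{subledger} $S_J$ of depth $d+1$, and we put $\lambda_J=\theta\eta_d|J|/4$. There is one ledger of depth $1$, the \emph{root}.

The \emph{outputs} of a ledger are its \emph{own} outputs $O_i$ and all outputs of its subledgers. Every output is an own output of exactly one ledger. It inherits its depth from that ledger and its head from its entry. The outputs \emph{over} $J$ are the $O_i$ with $i\in J$ and the outputs of the $S_I$ with $I\subseteq J$. The latter are called \emph{derived}. Let $K_J$ be the maximum of the $M_i$ with $i\in J$ and of all outputs over $J$.

Entries are appended by two rules.
\begin{enumerate}
\item[(R1)] The root is a \emph{source} with base $A=0$. Once a block $J$ is full, $S_J$ is a source whose base $A=A_J$ is the pointwise mean of the $W$ largest of the $O_i$, $i\in J$. A source that owns no live coordinate takes an unborn coordinate $j$, makes it live, and appends the entry $A+u_j$ with head $j$.
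\item[(R2)] A node $J$ that is not a block is \emph{open} once $J''$ holds an entry. For an open $J$ and each coordinate $j$, consider the derived outputs over $J'$ with head $j$ that $J$ has not yet used. If there are any, let $P$ be their maximum, and append to $S_J$ the entry
\[
(1-\theta)P+\theta K_{J''}+\lambda_J\quad\text{with head }j.
\]
\end{enumerate}
To \emph{process} a ledger, append the entries due to it and then process its subledgers in order of increasing $|J|$. An \emph{update} retires some live coordinates and processes the root. The initial \emph{state} results from processing the empty root, and each update gives a new state.

The symbol $K_{J''}$ in (R2) always refers to the current state. An existing entry may therefore increase after an update, but it never decreases. The definitions are not circular, since an entry of $S_J$ refers only to entries of the parent ledger and to subledgers of smaller nodes.

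\subsection{Properties}

In this subsection we assume that at most $n/2$ coordinates are ever retired. We first bound the size of the construction.

\begin{lemma}\label{lem:size}
Each coordinate is the head of at most $m$ entries. The construction never runs out of coordinates or positions, it has at most $mn\le2^H$ entries in total, and at most $2^{H/8}+1$ coordinates are live at once.
\end{lemma}

\begin{proof}
Fix $j$. Let $S_1,\dots,S_d$ be the chain of ledgers from the root to the source of $j$, with $S_{i+1}$ carried by the node $I_i$ of $S_i$. Let $\mathcal N_j$ consist of the nodes of $S_i$ that strictly contain $I_i$, for all $i<d$. Then $|\mathcal N_j|<cH$.

Rule (R2) moves heads only from the subledger of a node to the subledger of a larger node. Hence entries with head $j$ occur only in $S_d$ and in the $S_J$ with $J\in\mathcal N_j$. Each of these ledgers receives at most one such entry per update. This happens only in an update in which $j$ is born or a node of $\mathcal N_j$ opens, since otherwise no open node finds an unused output with head $j$. The total is at most $(cH)^2=m$.

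As long as at most $n$ coordinates are born, there are at most $mn\le2^H$ entries, and hence at most $2^{H/8}$ full blocks. Each source owns at most one live coordinate. So the number of born coordinates stays at most $n/2+2^{H/8}+1<n$.
\end{proof}

The \emph{weight} of a nonnegative vector on a set of coordinates is the sum of its components there.

\begin{lemma}\label{lem:slopes}
In any state, let $a$ be a subgradient, at any point, of an output $P$ of depth $d$. Then:
\begin{enumerate}
\item[(a)] $a$ has weight at least $2/3$ on the head of $P$;
\item[(b)] $d/2\le\norm{a}_1\le1/\theta$;
\item[(c)] if $P$ lies over a node $J$ of a ledger, then $a$ has weight at least $1/4$ on the heads of that ledger's entries in $J$;
\item[(d)] $a$ has weight at most $2$ on the live coordinates.
\end{enumerate}
\end{lemma}

\begin{proof}
A head $j$ starts with weight at least $1$. It then passes through (R2) at most once per node of $\mathcal N_j$. Since $(1-\theta)^{cH}\ge2/3$, part (a) follows.

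The outputs and the functions $K_J$ of a ledger are formed from its entries by taking maxima and convex combinations, and by adding constants and coordinates. So if all entries have weight at least $\gamma$ on some set of coordinates, then so do these functions. Apply this first to the set of all coordinates. If the entries of a ledger have weight at least $\gamma$, then induction on $l$ shows that the entries of $S_J$ with $|J|=2^lB$ have weight at least $\gamma+(1-\theta)^l\ge\gamma+2/3$. This proves the lower bound in (b). Next apply it to the set of heads in (c). By (a), the $O_i$ with $i\in J$ have weight at least $2/3$ on this set. The entries of $S_I$ with $I\subseteq J$ and $|I|=2^lB$ then have weight at least $\frac23(1-\theta)^l\ge1/4$.

For the upper bounds, give the root's entries \emph{rank} $0$, and give an own output the rank of its entry. The rank of any other entry is one more than the largest rank among the outputs that form its base in (R1), or its function $P$ in (R2). A ledger has at most $H+1$ node sizes. So the ranks of the outputs of a depth-$d$ ledger exceed the largest rank of its entries by at most $R_d$, where
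\[
R_c=0,\qquad R_d=(H+1)(1+R_{d+1}).
\]
All ranks are thus at most $R_1\le1/(3\theta)$. Rule (R1) adds $1$ to the total weight, and (R2) is a convex combination. The same recursion therefore gives $\norm{a}_1\le1+R_1\le1/\theta$.

Finally, let $\omega$ be the largest live weight of any subgradient of any entry. By Lemma~\ref{lem:size}, at most $m(2^{H/8}+1)\le\theta W$ entries have a live head. We claim that an entry of rank $r$ with head $j$ has live weight at most
\[
\mathbf 1\{j\text{ is live}\}+r\theta(\omega+1).
\]
This follows by induction on $r$: live heads contribute at most $\theta$ to a mean of $W$ outputs in (R1), and $\theta K_{J''}$ contributes at most $\theta\omega$ in (R2). Hence $\omega\le1+(\omega+1)/3$, which is (d).
\end{proof}

Call $u$ \emph{admissible} for a state if $u_j=0$ for unborn $j$ and $u_j\ge-s-2$ for live $j$. Retired coordinates are unrestricted. The next lemma says that later updates are invisible at such a point.

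\begin{lemma}\label{lem:stable}
Let $u$ be admissible for the present state, and let $p$ be the largest value of an output at $u$. In every later state, each present output has the same value at $u$ as now, and each new output has value at most $p-1$ there.
\end{lemma}

\begin{proof}
Fix a later state. All functions are evaluated at $u$.

\emph{Step 1.} Suppose that all entries of a ledger are at most $y$ in the later state. Let $J$ be a node that holds no present entry, with first position $i_J$. We claim that in the later state
\begin{align}\label{eq:nogain}
K_J\le y-\Delta(i_J).
\end{align}
In particular, if the ledger is empty at present, all its outputs are at most $y-1$.

We use induction on decreasing depth and increasing $|J|$. The bound is clear for the $M_i$ and $O_i$ with $i\in J$. The ledger $S_J$ is empty at present, so it suffices to bound its entries. If $J$ is a block, they equal $A_J\le y-\Delta(i_J)$, because their coordinates are unborn at present. Otherwise \eqref{eq:discount} and the induction hypothesis bound them by
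\[
y-\Delta(i_J)-\theta\eta_d|J|/2+\lambda_J\le y-\Delta(i_J).
\]

\emph{Step 2.} Call a ledger \emph{settled} if it is nonempty at present, its present entries keep their values, and its new entries are at most $x+s+2$. Here $x$ denotes the largest present entry. We claim the following for every node $J$ of a settled ledger that holds a present entry.
\begin{enumerate}
\item[(i)] The present outputs over $J$ keep their values, and so does $K_J$.
\item[(ii)] The new outputs over $J$ are at most $K_J-1$.
\item[(iii)] If $S_J$ is nonempty at present, it is settled.
\end{enumerate}
For the largest node, $K_J$ is the largest output of the ledger. The root is settled by admissibility, so the claim implies the lemma.

We use the same induction order. Let $k$ be the last present position. For $i>k$ we have
\[
O_i\le M_i\le M_k+s+2-\eta_d\le M_k-1,
\]
and a node $J$ as above that contains such an $i$ also contains $k$. This handles the $O_i$ and $M_i$, and hence depth $c$. Four cases remain for the derived outputs.

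If $J$ is a block that is not full at present, the entries of $S_J$ equal $A_J$, which is at most the present $K_J$. Step 1 applies to $S_J$.

If $J$ is a full block, then $A_J$ keeps its value. The entry with the live coordinate is at least $A_J-s-2$, and new entries equal $A_J$. So $S_J$ is settled, and the induction hypothesis applies to it.

If $J$ is not a block and is not open at present, then $k\in J'$. By \eqref{eq:nogain} and \eqref{eq:discount},
\[
K_{J''}\le M_k+s+2-\eta_d|J|/2\le K_{J'}-\eta_d|J|/4.
\]
All entries of $S_J$ are then at most $K_{J'}$, and Step 1 applies to $S_J$.

If $J$ is open at present, then $J'$ is full. Every $S_I$ with $I\subseteq J'$ is then nonempty, and so it is settled. Each of its new outputs is below one of its present outputs, which $J$ has already used. Since $K_{J''}$ keeps its value, $S_J$ is settled, and the induction hypothesis applies to it.
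\end{proof}

Call a node $J$ \emph{exhausted} if $S_J$ has more than $\kappa|J|$ entries. By Lemma~\ref{lem:size}, summing over all ledgers gives
\begin{align}\label{eq:exhausted}
\sum_{J\text{ exhausted}}|J|\le mn/\kappa=n/c^2.
\end{align}
The last property is that large ties occur only at depth $c$ or over exhausted nodes.

\begin{lemma}\label{lem:ties}
Let $u$ and $p$ be as in Lemma~\ref{lem:stable}. Call an output \emph{high} if its value at $u$ is at least $p-1$. Call a high output \emph{exposed} if it has depth less than $c$ and lies over no exhausted node of any ledger. Then at most $2^{15H/16}$ outputs are exposed.
\end{lemma}

\begin{proof}
Fix a ledger of depth $d<c$. If its node $J$ is not exhausted, every discount used in $S_J$ is at most
\[
(H+1)\eta_{d+1}\kappa|J|=\lambda_J/8.
\]
Note also that $\lambda_J/8\ge s+3$.

Mark a node $I$ if it is contained in no exhausted node and one of the following holds: $S_I$ has a high output, or $I$ is a full block with at least $W$ high own outputs. In both cases $K_I\ge p-1$, and $S_I$ has an output of value at least $p-\lambda_I/4$. In the second case this output comes from the entry with the live coordinate, since $A_I\ge p-1$.

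Suppose that two marked nodes are disjoint, and let $J$ be the smallest node containing both. Then $J$ is open and not exhausted. By (R2), $S_J$ has an own output of value at least
\[
(1-\theta)(p-\lambda_J/4)+\theta(p-1)+\lambda_J-\lambda_J/8>p,
\]
which is impossible. So the marked nodes form a chain. There are at most $H+1$ of them, and at most one is a block.

The exposed own outputs lie in the marked block, in the one partly filled block, or in blocks with fewer than $W$ of them. They number at most $2B+2^{H/8}W\le3B$. Every other exposed output of this ledger belongs to $S_I$ for a marked $I$. Recursing over the depth gives a total of at most $3B(H+1)^c\le2^{15H/16}$.
\end{proof}

\section{Lower Bound for Deterministic Schemes}\label{sec:lower}

We first treat a game in which a gradient with error $b$ has price $b^{-2}$, and then translate calls into moves of this game.

\subsection{A Game with Priced Gradients}

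The game is played in a Euclidean space. In a \emph{move}, the player names a point $x$ and the adversary announces a number $v$. The player then names $b\in(0,\infty]$ and the adversary announces a vector $g$. The player makes at most $q$ moves, keeps $\sum b^{-2}\le V$, and may stop at any time, even just after hearing $v$. The adversary must then exhibit a convex differentiable function $\varphi$ and a vector $w$ with $\norm w\le1$ such that:
\begin{enumerate}
\item[(G1)] $\varphi(0)=0$, $\nabla\varphi$ is $\Lambda$-Lipschitz, and at every point $\norm{\nabla\varphi}^2\le\Lambda$ and $\inner{\nabla\varphi}{w}\ge1$;
\item[(G2)] all announcements satisfy $v=\varphi(x)\ge-1$ and $\norm{g-\nabla\varphi(x)}\le b$.
\end{enumerate}
Call $(V,\Lambda)$ \emph{attainable} if for every $q$ the adversary has a deterministic strategy that achieves this in some finite dimension. The pair $(1,1)$ is attainable: announce zeros, and take $\varphi=\inner{w}{\cdot}$ for a unit vector $w$ orthogonal to all the points named.

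\begin{lemma}\label{lem:amplify}
If $(V,\Lambda)$ is attainable, $\Lambda\ge1$ and $cV\le2^{H/32}$, then $(cV,2^{4H}\Lambda)$ is attainable.
\end{lemma}

\begin{proof}
Run the construction of Section~\ref{sec:ledger}. When a coordinate $j$ is born, start a copy of the given strategy. Its subspace is chosen orthogonal to the subspaces of earlier copies and to all points named so far. The copy sees the projections of later points. We stop it when $j$ is retired, or at the end of the game, and obtain $(\varphi_j,w_j)$. We extend $\varphi_j$ to the whole space by projection. If one copy needs dimension $d_0$, then dimension $nd_0+q+1$ suffices.

For each state, introduce one variable $z_P$ per output. Let $\Psi$ be the Moreau envelope, with parameter $1$, of
\[
\Psi_0(u,z)=\max_P\{P(u)+z_P\}.
\]
Then $\Psi$ is convex and $1$-smooth, and its gradient $(a,\pi)$ at $(u,z)$ belongs to $\partial\Psi_0(u-a,z-\pi)$. Thus $\pi$ is a probability vector on the outputs active at the shifted point, and $a=\sum_P\pi_Pa^P$ for subgradients $a^P\ge0$ of these outputs.

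\emph{The strategy.} Given $x$, pass it to all live copies. Put $u_j=s\varphi_j(x)$ for born $j$, using the announced values of the live copies. Put $u_j=0$ for unborn $j$. Announce $\Psi(u,0)$, and let $(a,\pi)=\nabla\Psi(u,0)$.

Given $b$, offer each live copy the precision $b_j=b/(2s\sqrt{a_j})$, with $b_j=\infty$ if $a_j=0$. If the copy's total price stays at most $V$, let $g_j$ be its answer. Otherwise stop the copy. For all stopped copies let $g_j=\nabla\varphi_j(x)$. Announce $g=s\sum_ja_jg_j$, and perform the update that retires the newly stopped coordinates.

By Lemma~\ref{lem:slopes}(d), the sums over live coordinates satisfy
\begin{align}\label{eq:price}
\sum_jb_j^{-2}\le\frac{8s^2}{b^2},\qquad s^2\sum_{j:\,a_j>0}a_j^2b_j^2\le\frac{b^2}{2}.
\end{align}
Each retired copy was offered a total price above $V$. So at every stage at most $8s^2c=2048n/c\le n/2$ coordinates are retired, as Section~\ref{sec:ledger} requires.

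\emph{Consistency.} In each move the point $u'=u-a$ is admissible, by (G2) for the copies and Lemma~\ref{lem:slopes}(d). Let $p$ be the largest output at $u'$. Then $\Psi_0(u',-\pi)\ge p-1$, so $\pi$ is supported on high outputs. The final $\Psi_0$ dominates the present one everywhere. By Lemma~\ref{lem:stable} the two agree at $(u',-\pi)$, where the new $z$-variables are zero. This point therefore also solves the proximal problem of the final $\Psi_0$. Hence the final $\Psi$ has the announced value and the gradient $(a,\pi)$ at $(u,0)$.

\emph{The function.} When the player stops, choose a unit vector $w_0$ orthogonal to all subspaces and all points named. Call a move \emph{precise} if $b<3$. There are at most $9cV$ precise moves. Put $\chi_P=0$ if $\pi_P>0$ in some precise move, and $\chi_P=1$ otherwise. With the final $\Psi$, define
\[
\Phi(x)=\Psi\big((s\varphi_j(x))_j,\ (2\chi_P\inner{w_0}{x})_P\big).
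\]
This function is convex, because $\Psi$ is convex and nondecreasing in $u$. Its gradient is
\[
\nabla\Phi(x)=s\sum_ja_j\nabla\varphi_j(x)+2\Big(\sum_P\pi_P\chi_P\Big)w_0.
\]
At a named point, $\inner{w_0}{x}=0$, and $\varphi_j(x)=0$ for every $j$ born later. So all announced values are correct. By orthogonality and \eqref{eq:price},
\[
\norm{g-\nabla\Phi(x)}^2\le b^2/2+4\cdot\mathbf 1\{b\ge3\}\le b^2.
\]

\emph{The direction.} Let $I_1$ be the set of heads of entries at positions in exhausted nodes of the final state. Let $I_2$ be the set of heads of outputs exposed at $u'$ in some precise move. By \eqref{eq:exhausted} and Lemma~\ref{lem:ties},
\[
|I_1|\le n/c^2,\qquad |I_2|\le9\cdot2^{31H/32}\le n/(4c^2).
\]
Set
\[
\xi=\tfrac2c\mathbf 1+4\cdot\mathbf 1_{I_1}+2\cdot\mathbf 1_{I_2},\qquad w=\frac1s\sum_{j\text{ born}}\xi_jw_j+\frac{w_0}{2}.
\]
Then $\norm\xi\le7\sqrt n/c\le s/2$, so $\norm w\le1$. An output with $\chi_P=0$ was high in a precise move. It therefore has depth $c$, lies over an exhausted node, or has its head in $I_2$. Parts (b), (c) and (a) of Lemma~\ref{lem:slopes}, respectively, give $\inner{a^P}{\xi}\ge1$ for all its subgradients. Thus at every point
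\[
\inner{\nabla\Phi}{w}\ge\sum_P\pi_P\big(\inner{a^P}{\xi}+\chi_P\big)\ge1.
\]

\emph{Normalization.} The root's entry with the live coordinate shows that every announced value is at least
\[
-s-3-(H+1)\eta_12^H\ge-R,\qquad R:=2^{2H}.
\]
The consistency argument, applied to $u=0$ in the initial state, shows that $\Phi(0)$ is a nonpositive number known in advance. Lemma~\ref{lem:slopes}(b) gives $\norm{\nabla\Phi}^2\le(s/\theta+2)^2\Lambda\le R\Lambda$. The argument of $\Psi$ is a Lipschitz function of $x$ with squared constant at most $s^2\Lambda+4\cdot2^H$. So $\nabla\Phi$ is Lipschitz with constant at most
\[
s\Lambda/\theta+s^2\Lambda+4\cdot2^H\le R\Lambda.
\]
To finish, apply the strategy to the points $Rx$, transform the announced values accordingly, and exhibit $\varphi(x)=(\Phi(Rx)-\Phi(0))/R$.
\end{proof}

\subsection{From the Game to Catalyst Schemes}

Iterating Lemma~\ref{lem:amplify} gives the main result.

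\begin{theorem}\label{thm:lower}
There are absolute constants $c_1,Q_0>0$ with the following property. Suppose that $N\ge1$ and $Q\ge Q_0$, and fix a deterministic black-box scheme defined in all dimensions. Then there are an instance of \eqref{eq:problem} and a solver on which the scheme either spends more than
\[
N\exp\big(c_1\sqrt{\log Q\log\log Q}\big)
\]
samples or outputs a point with $f(x)-f^*\ge2\epsilon$. In the instance, $Y$ is a point, $X$ is a ball, and $f$ is $(8\epsilon/D^2)$-strongly convex. The solver is a deterministic function of the call and satisfies \eqref{eq:strong}.
\end{theorem}

\begin{proof}
Take the largest $c$ with $H^2/\log_2c\le\log_2Q$. Then $H=\Theta(\sqrt{\log Q\log\log Q})$. Apply Lemma~\ref{lem:amplify} $k=\lfloor H/(32\log_2c)\rfloor$ times, starting from $(1,1)$. This gives an attainable pair with
\[
V=c^k\ge2^{H/32}/c,\qquad\Lambda=2^{4Hk},\qquad56\Lambda\le\Lambda^2V^2\le Q.
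\]

Let $X$ be the ball of radius $D/2$ about the origin. Put $\gamma=12\epsilon/D$ and $\bar T=NV/576$. The objective will be
\[
f(x)=3\epsilon\,\varphi(4x/D)+4\epsilon\norm x^2/D^2.
\]
It is $L$-smooth, because $56\Lambda\le NQ=LD^2/\epsilon$.

For a new call $(\hat x,\beta,T)$, let $r(x)=4\epsilon\norm x^2/D^2+\frac\beta2\norm{x-\hat x}^2$ and $x^\circ=\argmin_Xr$. Play the point $4x^\circ/D$ with precision $b=\sigma/(2\gamma\sqrt T)$. On receiving $g$, answer
\[
x=\argmin_X\{\gamma\inner{g}{\cdot}+r\}.
\]
A repeated call receives its earlier answer. The price of the move is $576T/N$, so we can continue while the scheme has spent at most $\bar T$ samples. If it is about to exceed $\bar T$, we stop the game. Otherwise we name its output, scaled by $4/D$, as the last point. At most $\bar T+1$ moves are made. Once $\varphi$ is fixed, all remaining calls are assigned their exact solutions.

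We now verify \eqref{eq:strong}. Put $e=\gamma(\nabla\varphi(4x/D)-g)$. By its optimality condition, $x$ minimizes $\phi-\inner{e}{\cdot}$ over $X$. It therefore suffices to show that $\norm e\le\sigma/\sqrt T=2\gamma b$. Since $b\ge V^{-1/2}$, we have $\norm g\le\Lambda+b\le2\Lambda Vb$. Also $\norm{x-x^\circ}\le\gamma\norm g/\beta$ and $\beta\ge L/\bar T$. Hence
\[
\norm e\le\gamma b+\frac{48\epsilon\Lambda}{D^2}\cdot\frac{\bar T}{L}\cdot2\gamma\Lambda Vb=\gamma b\Big(1+\frac{\Lambda^2V^2}{6Q}\Big)\le2\gamma b.
\]

If the scheme stays within $\bar T$ samples, (G2) shows that its output has $f\ge-3\epsilon$. By (G1), $\varphi(-2w)\le-2$, so $f^*\le f(-Dw/2)\le-5\epsilon$. Finally $\bar T=N2^{\Omega(H)}$.
\end{proof}

The theorem has two direct consequences. The first concerns the hypothesis of Lan and Li.

\begin{corollary}\label{cor:slack}
For every $\tau\in(0,1)$, the solver in Theorem~\ref{thm:lower} satisfies \eqref{eq:LL} surely, with $\tilde x=x$, $\alpha=(1-\tau)\beta$, $\varepsilon=0$ and $\delta=\sigma^2/(2\tau\beta T)$.
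\end{corollary}

\begin{proof}
By Young's inequality, the right side of \eqref{eq:strong} is at most $\frac{\tau\beta}{2}\norm{u-x}^2+\delta$.
\end{proof}

The second shows that a small amount of randomness does not help.

\begin{corollary}\label{cor:bits}
Let $N\ge1$ and $Q\ge Q_0$. Suppose that a black-box scheme uses at most $r$ fair random bits. Suppose also that, for every instance and every accurate solver, it has expected error at most $\epsilon$ and expected cost at most $T$. Then $2^rT>N\exp(c_1\sqrt{\log Q\log\log Q})$.
\end{corollary}

\begin{proof}
Run the scheme on all $2^r$ bit strings and average the outputs. This is a deterministic scheme. Against a solver that is a function of the call, it costs at most $2^rT$, and by convexity its error is at most $\epsilon$. Apply Theorem~\ref{thm:lower}.
\end{proof}

\section{A Matching Nested Catalyst Scheme}\label{sec:upper}

Assume now that $N\ge N_0$ and that $Q$ is large. Rescale so that $D=\epsilon=1$. All calls will use $\beta=Q^2$. The assumption $N\ge N_0$ says that $\beta\le\mu_d$, and we have $L/\beta=N/Q\ge1$. The envelope
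\[
h(z)=\min_{x\in X}\big\{f(x)+\tfrac\beta2\norm{x-z}^2\big\}
\]
is convex and $\beta$-smooth on the whole space, and it attains its minimum $f^*$ in $X$.

Write $\rms{\cdot}=(\EE\norm{\cdot}^2)^{1/2}$. Let $\texttt{Grad}(z,b)$ make the call at $z$ with
\[
T=\big\lceil(N/Q)\log(3+4Q^4/b^2)+4N/b^2\big\rceil
\]
and return $g=\beta(z-x)$, where $x$ is the answer. By \eqref{eq:accurate}, the expected error in the subproblem is at most $b^2/(2\beta)$. Strong convexity then gives $\rms{g-\nabla h(z)}\le b$. For $b\ge1/Q$ the cost is at most $n_1+4N/b^2$, where $n_1=8(N/Q)\log Q$.

We start with a version of the loop in \cite{MS} that has two separate tolerances. A similar separation appears in \cite{Asi}.

\begin{lemma}\label{lem:loop}
Let $\psi$ be smooth and $\nu$-strongly convex with minimizer $p$. Put $a_t=t/(2\lambda)$, $A_t=t(t+1)/(4\lambda)$ and $z_0=x_0$. For $t=1,\dots,r$, let
\[
\hat x_t=(A_{t-1}x_{t-1}+a_t z_{t-1})/A_t,\qquad z_t=z_{t-1}-a_tg_t,
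\]
where $\rms{g_t-\nabla\psi(x_t)}\le b_2$ and
\begin{align}\label{eq:prox}
\EE\big[\norm{\nabla\psi(x_t)+\lambda(x_t-\hat x_t)}^2-\lambda^2\norm{x_t-\hat x_t}^2\big]\le b_1^2.
\end{align}
Then
\[
\sqrt\nu\,\rms{x_r-p}\le\rms{x_0-p}/\sqrt{A_r}+b_1\sqrt{r/\lambda}+b_2\sqrt{A_r}.
\]
\end{lemma}

\begin{proof}
Let $U_t=2A_t(\psi(x_t)-\psi(p))+\norm{z_t-p}^2$. Let $U_t'$ be the same expression with $g_t$ replaced by $G=\nabla\psi(x_t)$. Convexity at $x_t$, applied to $x_{t-1}$ and $p$, gives
\[
U_t'\le U_{t-1}+2A_t\inner{G}{x_t-\hat x_t}+a_t^2\norm G^2.
\]
Since $a_t^2\le A_t/\lambda$, condition \eqref{eq:prox} yields $\EE U_t'\le\EE U_{t-1}+A_rb_1^2/\lambda$. Minkowski's inequality gives $\sqrt{\EE U_t}\le\sqrt{\EE U_t'}+a_tb_2$. By induction,
\[
\sqrt{\EE U_t}\le\sqrt{\EE U_0+tA_rb_1^2/\lambda}+A_tb_2.
\]
The claim follows from $U_r\ge\nu A_r\norm{x_r-p}^2$.
\end{proof}

The proximal steps thus tolerate errors about $\sqrt r$ times larger than the gradients do. Algorithm~\ref{alg:nested} exploits this recursively. Its parameters are
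\[
\ell=\lceil\log_2(2\beta)\rceil,\quad M=12(\ell+1),\quad\bar k=\big\lceil\sqrt{\log Q/\log\log Q}\,\big\rceil,\quad\rho=\lceil(2Q)^{1/\bar k}\rceil.
\]
For large $Q$ we have $\rho\ge8M^3$.

\begin{algorithm}[H]
\caption{$\texttt{Prox}_k(\psi,\hat x,\lambda,b)$, where $\psi-h$ is a known quadratic}\label{alg:nested}
\begin{algorithmic}
\IF{$k=0$}
\STATE Let $g=\texttt{Grad}(\hat x,b/2)$. Return the minimizer of $\inner{g}{\cdot}+(\psi-h)+\frac\lambda2\norm{\cdot-\hat x}^2$.
\ENDIF
\STATE Set $\psi_0=\psi+\frac\lambda2\norm{\cdot-\hat x}^2$ and $y_{-1}=\hat x$.
\FOR{$i=0,\dots,\ell$}
\STATE Set $\lambda_i=2^i\lambda$. Run the loop of Lemma~\ref{lem:loop} on $\psi_i$ from $y_{i-1}$, with weight $\rho^2\lambda_i$ and $r=2M\rho$.
\STATE In the loop, take $x_t=\texttt{Prox}_{k-1}\big(\psi_i,\hat x_t,\rho^2\lambda_i,b\sqrt{\rho/(8M^3)}\big)$,
\STATE and $g_t=\texttt{Grad}(x_t,b/(3M^2))+\nabla(\psi_i-h)(x_t)$.
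\STATE Let $y_i=x_r$ and $\psi_{i+1}=\psi_i+\frac{\lambda_i}{2}\norm{\cdot-y_i}^2$.
\ENDFOR
\STATE Return $y_\ell$.
\end{algorithmic}
\end{algorithm}

\begin{lemma}\label{lem:nested}
Let $b\ge1/2$ and $\lambda\ge\max\{1/2,2\beta\rho^{-2k}\}$. Suppose that $\psi-h$ has Hessian $\nu I$ with $0\le\nu\le\lambda$. Then the output $x$ of Algorithm~\ref{alg:nested} satisfies
\begin{align}\label{eq:nested}
\rms{\nabla\psi(x)+\lambda(x-\hat x)}^2\le\lambda^2\rms{x-\hat x}^2+b^2.
\end{align}
Its cost is at most $C_k(b)=M^{6k}(\rho^kn_1+16\rho N/b^2)$.
\end{lemma}

\begin{proof}
Let $e$ be the vector on the left of \eqref{eq:nested}. If $k=0$, then $e=\nabla h(x)-g$. So $\norm e^2\le2\beta^2\norm{x-\hat x}^2+2\norm{g-\nabla h(\hat x)}^2$, and both claims follow.

Let $k\ge1$. The recursive calls satisfy the hypotheses, and we apply their guarantees conditionally on the past. The function $\psi_i$ is $\lambda_i$-strongly convex. Denote its minimizer by $p_i$. In stage $i$ we have $M^2\le\lambda_iA_r\le2M^2$, so Lemma~\ref{lem:loop} gives
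\[
\lambda_i\rms{y_i-p_i}\le\big(\lambda_i\rms{y_{i-1}-p_i}+b\big)/M.
\]
For $i\ge1$, the point $p_i$ is a proximal point of $y_{i-1}$ for $\psi_{i-1}$. Hence $\norm{y_{i-1}-p_i}\le\norm{y_{i-1}-p_{i-1}}$. By induction on $i$,
\[
\lambda_i\rms{y_i-p_i}\le\zeta:=\big(\lambda\rms{\hat x-p_0}+2b\big)/M.
\]
It follows that $\rms{y_{i+1}-y_i}\le3\zeta/(2\lambda_i)$, and so $\rms{y_\ell-y_i}\le3\zeta/\lambda_i$.

Now $e=\nabla\psi_\ell(y_\ell)-\sum_{i<\ell}\lambda_i(y_\ell-y_i)$, and $\psi_\ell$ is $3\lambda_\ell$-smooth. Therefore
\[
\rms e\le3(\ell+1)\zeta=\big(\lambda\rms{\hat x-p_0}+2b\big)/4.
\]
Strong convexity of $\psi_0$ gives $\lambda\norm{\hat x-p_0}\le\lambda\norm{\hat x-x}+\norm e$. Thus $\rms e\le(\lambda\rms{x-\hat x}+2b)/3$, and squaring proves \eqref{eq:nested}.

The algorithm performs $(\ell+1)r=M^2\rho/6$ loop steps. Its cost is therefore at most
\[
\frac{M^2\rho}{6}\Big[M^{6(k-1)}\Big(\rho^{k-1}n_1+\frac{128M^3N}{b^2}\Big)+n_1+\frac{36M^4N}{b^2}\Big]\le C_k(b).\qedhere
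\]
\end{proof}

One proximal step with a small weight now solves the original problem.

\begin{theorem}\label{thm:upper}
There are absolute constants $c_2,Q_1>0$ with the following property. If $N\ge N_0$ and $Q\ge Q_1$, there is a deterministic black-box scheme that achieves $\EE f(x)-f^*\le\epsilon$ for every instance of \eqref{eq:problem} and every accurate solver, using at most
\[
N\exp\big(c_2\sqrt{\log Q\log\log Q}\big)
\]
samples.
\end{theorem}

\begin{proof}
Choose $\hat x\in X$, and let $z=\texttt{Prox}_{\bar k}(h,\hat x,\frac12,\frac12)$ and $G=\nabla h(z)$. Lemma~\ref{lem:nested} applies because $\rho^{2\bar k}\ge4\beta$. It gives $\EE[\norm G^2+\inner{G}{z-\hat x}]\le1/4$. Since $D=1$, convexity gives
\[
h(z)-f^*\le\inner{G}{z-\hat x}+\norm G\le\inner{G}{z-\hat x}+\norm G^2+\tfrac14.
\]
Hence $\EE h(z)-f^*\le1/2$. Output the solver's answer $x$ to the call made by $\texttt{Grad}(z,1)$. Then $\EE f(x)\le\EE h(z)+1/(2\beta)\le f^*+1$.

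We have $\rho^{\bar k}\le2^{\bar k+1}Q$, so the total cost is
\[
O\big(M^{6\bar k}(2^{\bar k}\log Q+\rho)N\big).
\]
Both $\bar k\log M$ and $\log\rho$ are $O(\sqrt{\log Q\log\log Q})$.
\end{proof}

This scheme uses one value of $\beta$, and all its coefficients and budgets are fixed in advance. By Theorem~\ref{thm:lower}, deterministic adaptivity can improve at most the constant in the exponent.

\section{Concluding Remarks}

For $N\ge N_0$ and large $Q$, the dimension-free sample complexity of deterministic black-box catalyst schemes is $N\exp(\Theta(\sqrt{\log Q\log\log Q}))$. With the error condition of Lan and Li, a deterministic outer loop needs only $\tilde O(N)$ samples in the same regime. Their condition therefore cannot be replaced by accuracy, and the factor above measures what it gains.

Several questions are not settled here. The constants in our two exponents differ. For $N<N_0$, Theorem~\ref{thm:upper} applies after enlarging $\sigma$ until $N=N_0$, but the two bounds then need not match. We also do not address whether the logarithmic factors in the minimax bounds of \cite{LL} can be removed for solvers that satisfy their condition.

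\end{document}
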